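# Quantiles without Dimension: Online Hyperparameter Optimization by Random Crossover

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online hyperparameter optimization, a learner serves one configuration per request and competes with the top-$\rho$ quantile of the search space. Treating configurations as unrelated arms costs regret $\sqrt{T/\rho}$, while modeling all $d$ hyperparameters costs a power of $d$. We show that both costs can be avoided at once, with no sparsity assumption. Suppose that each hyperparameter has $K$ values and that the reward has interactions of order at most $k$. For horizons at least polynomial in $K\ell$, the minimax quantile regret is
$$\tilde\Theta\Big(\sqrt{K^k\,\ell^{\,k+1}\,T}\Big),\qquad \ell=\min\{d,\lfloor\log_K(1/\rho)\rfloor\}\ge k .$$
The upper bound holds for every horizon, and its hidden factors do not involve $d$. It rests on a coverage theorem that assumes nothing about the reward. By recombining a few random configurations, we build a family of dimension $\tilde O(K\ell)$ that meets any given set of measure $\rho$ with high probability. This dimension is optimal up to logarithms. The upper bounds extend to continuous, conditional, misspecified and adversarial problems.

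## 1 Introduction

A system tuned on live traffic pays for every configuration it tries. Abraham, Nguyen and Devatine [1] model this as a bandit whose arms come from an oracle, and they measure regret against the top-$\rho$ quantile. Their policy IMOSS has regret $O(p_\rho^{-1/\beta}+T^{(1+\beta)/2})$ when each proposal reaches that quantile with probability at least $p_\rho$. In their experiments, several reward landscapes are nearly separable, and the best oracles exploit the coordinates of a configuration. The theory does not capture such gains, because no oracle is shown to have $p_\rho$ above $\rho$, the value for random search.

There are two standard routes to a guarantee. One ignores the coordinates and pays $\sqrt{T/\rho}$. The other assumes that the reward is a sum of terms, each involving at most $k$ of the $d$ coordinates, and runs a linear bandit with regret $\tilde O(\sqrt{K^kd^{k+1}T})$. Both are poor when there are many settings and the target is demanding, as for an agent with thousands of optional instructions, tools and examples. The usual remedy is to assume that only a few settings matter.

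We show that this assumption is unnecessary. Competing with the top-$\rho$ quantile in any dimension is, up to logarithms, exactly as hard as competing with the global optimum in dimension $\log_K(1/\rho)$. We make three contributions.

- We construct a random family of configurations, by two levels of crossover, that contains a top-$\rho$ configuration of any given reward function with probability $0.9$. On this family, functions of order $k$ span a space of dimension $\tilde O((K\ell)^k)$ (Theorem 1).
- We deduce a policy with quantile regret $\tilde O(\sqrt{K^k\ell^{k+1}T})$ that serves only $\tilde O((K\ell)^k)$ distinct configurations (Theorem 2). For separable rewards the regret is $\tilde O(\log(1/\rho)\sqrt{KT})$. An anytime version has the guarantee of IMOSS with $1/p_\rho$ replaced by $K^k\ell^{k+1}$ (Corollary 4).
- We show that the exponents of $K$, $\ell$ and $T$ in this regret bound cannot be improved (Theorem 3).

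## 2 Related Work

**Quantile regret and proposal oracles.** With full information, competing with the top-$\rho$ quantile costs about $\sqrt{T\log(1/\rho)}$ [2]. With bandit feedback and an unstructured reservoir, the cost is $\sqrt{T/\rho}$ up to logarithms [3–6]. Analyses of learned proposals assume a bound on their quality, such as coverage [1], a chance of strict improvement [7], or a bound on the generator's mean gap [8]. We instead construct the proposals and prove that they cover the target.

**Bandits on product spaces.** Factored bandits [9] and the hierarchical tuner of [10] explore every coordinate. Sparse linear rewards on the hypercube admit dimension-free regret [11], and sparse low-degree models have been used for offline tuning [12]. Without sparsity, bounded low-degree functions can be learned in $L^2$ from $O(\log d)$ samples [13]. However, the exponent of the accuracy in that bound grows with the degree, so it does not give $\sqrt T$ regret.

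**Random embeddings.** REMBO [14], HeSBO [15] and Bounce [16] optimize over a random low-dimensional family. The last two tie coordinates together in random bins, and are the closest relatives of our construction. These methods are motivated by a low effective dimension. Theorem 1 shows that a suitable embedding needs no such hypothesis when the target is a quantile.

**Techniques.** Multi-parent crossover comes from genetic algorithms [17], and our use of two levels follows perfect hashing [18]. Klartag and Regev [19] used hypercontractivity to show that random subspaces sample small subsets of the sphere. We use the level inequality of Keller, Lifshitz and Marcus [20], after a density-increment restriction of the kind used for sunflowers [21]. The bandit step is phased elimination [22]. The lower bound combines a standard argument [23] with moment matching [24], using weights supported on squares as in [25].

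## 3 Online Hyperparameter Optimization on Product Spaces

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_d$, and let $P_0=P_1\otimes\dots\otimes P_d$ be a baseline distribution that the learner can sample. At round $t$ the learner serves $x_t\in\mathcal X$ and observes an independent reward in $[0,1]$ with mean $\mu(x_t)$. The top-$\rho$ quantile is $\mu_\rho=\sup\{v:P_0(\mu\ge v)\ge\rho\}$.

A function has **order $k$** if it is a sum of functions that each depend on at most $k$ coordinates. The number of terms is unrestricted. Order one means separable.

A single continuous coordinate can encode an arbitrary reservoir, so the benchmark must limit how finely each coordinate is resolved. Fix an integer $K\ge2$. A set $A\subseteq\mathcal X$ has **resolution $K$** if each $\mathcal X_i$ has a measurable partition into cells of $P_i$-mass at least $1/K$, such that $A$ is a union of products of cells. The learner does not know the cells. Define
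$$\mu_{\rho,K}=\sup\Big\{\inf_A\mu:\ A\text{ has resolution }K,\ P_0(A)\ge\rho\Big\},\qquad \mathcal R_T^\rho=\sum_{t=1}^T\big(\mu_{\rho,K}-\mu(x_t)\big)_+ .$$

If every coordinate is discrete and each value has probability at least $1/K$, then every set has resolution $K$. In that case $\mu_{\rho,K}=\mu_\rho$, and $\mathcal R^\rho_T$ is exactly the regret of [1]. Suppose we add coordinates that are uniform on $[0,1]$, in which $\mu$ is $\Lambda$-Lipschitz for the sup norm. Then $\mu_{\rho,K}\ge\mu_\rho-\Lambda/K$, as one sees by taking $A$ to be the union of the grid boxes that meet $\{\mu\ge\mu_\rho\}$.

We assume $\rho\le1/K$ and $T\ge2$, and set
$$\ell=\min\{d,\lfloor\log_K(1/\rho)\rfloor\}.$$
A nonempty set of resolution $K$ has measure at least $K^{-d}$. Hence every set in the definition of $\mu_{\rho,K}$ has measure at least $K^{-(\ell+1)}$.

Logarithms are natural unless a base is shown. The notation $\tilde O,\tilde\Omega$ hides a factor $C_k\log^{C_k}(K\ell T)$, where $C_k$ depends only on $k$. In particular, it hides powers of $\log\log(1/\rho)$ but not of $\log(1/\rho)$.

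## 4 Infinitely Many-Armed Bandit with Crossover

### 4.1 The Crossover Oracle

The basic random family is $\mathrm{Cross}(m,n)$. Assign each coordinate independently and uniformly to one of $m$ blocks, and draw $n$ independent *parents* from $P_0$. The family consists of all *offspring*, that is, all configurations that copy each block from one of the parents.

A separable function on this family is determined by $mn$ numbers. To hit a set of measure $e^{-L}$, our analysis of $\mathrm{Cross}(m,n)$ needs only $O(L)$ blocks, but it needs many parents. We therefore replace the parents in each block by much smaller crossover families.

Let $c_0$ be the absolute constant of Lemma 1 in Appendix A, and set
$$m=c_0L,\qquad H=\lceil\log(100m)\rceil,\qquad n=400\,mK^H,$$
$$L'=\lceil\log(100mn)\rceil,\qquad m'=50c_0L'^2,\qquad n'=400c_0KL'. \tag{1}$$
The algorithm uses $n$ only through its logarithm.

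> **Algorithm 1:** $\mathrm{Cross}^2(K,L)$
> 1. Assign each coordinate independently and uniformly to one of $m$ blocks.
> 2. For each block $b$, let $V_b$ be the union of $H$ independent copies of $\mathrm{Cross}(m',n')$ on the coordinates of that block.
> 3. Return $\mathcal S=V_1\times\dots\times V_m$.

An element of $\mathcal S$ is described by choosing a copy $h$ for each block $b$, and then a parent $p$ for each sub-block $c$ of that copy. Fix one description of each $x\in\mathcal S$. Let $\phi(x)\in\{0,1\}^D$ indicate the quadruples $(b,h,c,p)$ that it uses, where $D=mHm'n'$.

### 4.2 The Policy

> **Algorithm 2:** $\mathrm{CrossElim}(k,K,\ell,T)$
> 1. Set $L=\lceil(\ell+1)\log K\rceil$ and $M=\lceil\log T\rceil$.
> 2. Let $\mathcal U$ be the union of $M$ independent copies of $\mathrm{Cross}^2(K,L)$.
> 3. For each $x\in\mathcal U$, pick a copy that contains it. Define $\Phi(x)\in(\mathbb R^{D^k})^M$ to be $\phi(x)^{\otimes k}$ in the component of that copy, and zero elsewhere.
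> 4. Run phased elimination [22] on $\mathcal U$ with features $\Phi$.

Phased elimination repeatedly samples a small experimental design on the surviving configurations, fits least squares, and discards the clearly inferior ones. In the terms of [1], the oracle proposes the design points and the policy allocates requests among them.

### 4.3 Theoretical Analysis

**Theorem 1 (Coverage).** *Let $K,L\ge2$ be integers. On any product probability space, $\mathcal S=\mathrm{Cross}^2(K,L)$ has the following properties.*

1. *For each set $A$ of resolution $K$ with $P_0(A)\ge e^{-L}$, we have $\mathbb P(\mathcal S\cap A\ne\emptyset)\ge0.9$.*
2. *For every $k$, each function of order $k$ agrees on $\mathcal S$ with a linear function of $\phi^{\otimes k}$.*
3. *With absolute constants, $D=O(KL\log^4L\,\log^3K)$ and $\log|\mathcal S|=O(L\log^3L\,\log^3K)$.*

The set $A$ may depend on all $d$ coordinates in an arbitrary way. Independent draws would need about $e^L$ points to hit it, and in high dimension their one-hot encodings would be linearly independent.

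**Theorem 2 (Regret).** *Suppose that $\mu$ is within $\varepsilon\ge0$, in sup norm, of a function of order $k$. Without knowing $\varepsilon$, CrossElim satisfies*
$$\mathbb E[\mathcal R^\rho_T]=\tilde O\Big(\sqrt{K^k\ell^{k+1}T}+\varepsilon T(K\ell)^{k/2}\Big).$$
*It serves $\tilde O((K\ell)^k)$ distinct configurations.*

**Theorem 3 (Tightness).** *Let $P_0$ be uniform on $\{0,\dots,K-1\}^d$, let $\ell\ge k$, and let $T\ge C_k(K\ell)^{C_k}$ for a sufficiently large $C_k$. For every policy there is a Bernoulli problem of order $k$ with*
$$\mathbb E[\mathcal R_T^\rho]=\tilde\Omega\Big(\sqrt{K^k\ell^{k+1}T}\Big).$$

The proofs are in Appendix A, and running time is discussed in Appendix B. Three observations put the construction in context.

*A reservoir is exponentially slower.* On $\{0,1\}^d$, let $\mu$ be the average of the first $\ell$ bits and let $\rho=2^{-\ell}$, so that $\mu_\rho=1$. A draw from $P_0$ has mean above $3/4$ with probability at most $e^{-\ell/8}$. Any policy whose arms are at most $T$ such draws therefore has expected regret at least $T/8$ whenever $T\le e^{\ell/8}/2$. CrossElim has regret $\tilde O(\ell\sqrt T)$.

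*Plain hashing loses a square.* Suppose each bit is tied to one of $m$ random bins, with a random sign. If $\ell$ given bits occupy $r$ bins, the embedding contains a prescribed pattern on them with probability $2^{-(\ell-r)}$. By the birthday bound, the hitting probability tends to zero when $m=o(\ell^2)$.

*The dimension is optimal.* In the setting of Theorem 3, take an orthonormal basis $\psi_1,\dots,\psi_N$ of the order-$k$ functions of the first $\ell$ coordinates. Here $N\ge\binom\ell k(K-1)^k$, and $\sum_j\psi_j(x)^2=N$ for all $x$ by symmetry. Restricted to a fraction $a$ of the $K^\ell$ patterns, the Gram matrix has trace $aN$ and eigenvalues at most one, so its rank is at least $aN$. Thus, on any family that hits each pattern with probability $0.9$, the order-$k$ functions span expected dimension at least $0.9N$.

## 5 Practical Usage

**Unknown horizon and quantile.** A growth schedule removes the need to know $T$ and $\rho$, at the price of restarts.

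**Corollary 4.** *Fix $k$, $K$ and $\beta\in(0,1)$. One policy satisfies, for all $T$, all $\rho\le1/K$ and all $\mu$ of order $k$,*
$$\mathbb E[\mathcal R^\rho_T]\le2\big(K^k\ell^{k+1}\big)^{1/\beta}+\tilde O\big(T^{(1+\beta)/2}\big).$$

*Proof.* Epoch $j\ge1$ lasts $2^j$ rounds. Let $\ell_j$ be the largest integer with $K^k\ell_j^{k+1}\le2^{j\beta}$. Run $\mathrm{CrossElim}(k,K,\ell_j,2^j)$, or serve anything if $\ell_j=0$. The epochs with $\ell_j<\ell$ have total length at most $2(K^k\ell^{k+1})^{1/\beta}$. In any other epoch, the proof of Theorem 2 applies with $\ell_j$ in place of $\ell$ and gives regret $\tilde O(2^{j(1+\beta)/2})$. Sum over the epochs that begin by time $T$. ∎

**Offline tuning.** The coverage theorem also improves exponentially on random search when evaluations are exact.

**Corollary 5.** *If $\mu$ has order $k$, then $\tilde O((K\ell)^k)$ noiseless evaluations, chosen in advance, suffice to output $x$ with $\mu(x)\ge\mu_{\rho,K}$ with probability at least $0.9$.*

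*Proof.* Draw $\mathcal S$ with $L=\lceil(\ell+1)\log K\rceil$. Evaluate at most $D^k$ points whose features $\phi^{\otimes k}$ span those of $\mathcal S$. By Theorem 1, these values determine $\mu$ on $\mathcal S$, and the maximizer has the stated property. ∎

**Adversarial rewards.** Let $r_1,\dots,r_T:\mathcal X\to[0,1]$ be arbitrary functions of order $k$, fixed in advance, and let $\mu$ be their average. The family $\mathcal U$ is independent of them, so (2) in Appendix A still holds. Replace phased elimination by exponential weights with John's exploration [26]. For bounded linear rewards in dimension $N$, its regret against the best element of $\mathcal U$ is $O(\sqrt{NT\log|\mathcal U|})$. Therefore
$$T\mu_{\rho,K}-\mathbb E\sum_{t=1}^Tr_t(x_t)=\tilde O\Big(\sqrt{K^k\ell^{k+1}T}\Big).$$

**Conditional spaces.** A tree-structured space becomes a product space when inactive parameters are also given values. If each parameter has at most $h$ ancestors, a term involving $k$ active parameters depends on at most $k(h+1)$ coordinates. The upper bounds apply with this order.

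## 6 Conclusion

For rewards with interactions of bounded order, a quantile benchmark replaces the number of hyperparameters by $\log_K(1/\rho)$, and the resulting regret rate is tight up to logarithms. The reduction in dimension happens before any reward is seen and is valid for every reward function. The interaction order is used only to search the reduced family.

These results are statistical. The constants are large, we report no experiments, and the direct implementation takes time quasi-polynomial in $1/\rho$. We also leave open for which $k$ a single policy can attain the optimal rate at all quantiles simultaneously.

# Appendix

## A Theoretical Analysis

The coverage proof has three stages. Fixing at most $L$ coordinates turns the target set into one that no further restriction makes much denser. Crossover can match the fixed coordinates, and a second-moment argument shows that it then hits the remaining set. Finally, we replace the parents of one block at a time by small crossover families. Theorem 2 follows quickly, and Theorem 3 is proved last.

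### A.1 Coverage

On a finite product probability space, let $f^{=j}$ be the degree-$j$ part of the Efron–Stein decomposition of $f$. Draw $x$ from the product measure $P$. Form $y$ by independently keeping each coordinate of $x$ with probability $\eta$, and resampling it otherwise. The standard formula for noise stability is
$$\mathrm{Stab}_\eta(B):=\mathbb P(x\in B,\ y\in B)=\sum_{j\ge0}\eta^j\|1_B^{=j}\|_2^2 .$$
Call $B$ **global** if $P(B\mid x_I=a)\le e^{|I|}P(B)$ for every set of coordinates $I$ and every assignment $a$.

**Claim 1** (Keller, Lifshitz and Marcus [20, Theorem 1.5], with $r=e$). *There is an absolute constant $C_1$ such that, if $B$ is global with measure $\alpha>0$ and $1\le j\le\frac14\log(1/\alpha)$, then*
$$\|1_B^{=j}\|_2^2\le\alpha^2\Big(\frac{C_1\log(1/\alpha)}{j}\Big)^j .$$

The cited theorem has identical factors $\Omega$. For different factors $\Omega_i$, take $\Omega=\prod_i\Omega_i$ and let the function read only component $i$ of coordinate $i$. This preserves both globalness and the norms $\|1_B^{=j}\|_2$.

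**Lemma 1.** *There is an absolute integer $c_0\ge3$ such that, if $L\ge1$ and $B$ is global with measure $\alpha\ge e^{-L}$, then*
$$\mathrm{Stab}_\eta(B)\le\alpha^2e^{c_0\eta L}\qquad\text{for all }\eta\in[0,1].$$

*Proof.* Put $\omega_j=\|1_B^{=j}\|_2^2/\alpha^2$, so that $\omega_0=1$ and $\sum_j\omega_j=1/\alpha$. For $1\le j\le\frac14\log(1/\alpha)$, Claim 1 gives $\omega_j\le(C_1L)^j/j!$. For larger $j$, we have $\omega_j\le1/\alpha\le e^{4j}$. If $\eta\le e^{-4}/2$, it follows that
$$\sum_j\eta^j\omega_j\le e^{C_1\eta L}+2e^4\eta\le e^{(C_1+2e^4)\eta L}.$$
If $\eta>e^{-4}/2$, the sum is at most $1/\alpha\le e^L\le e^{2e^4\eta L}$. Take $c_0=\lceil C_1+2e^4\rceil$. ∎

**Lemma 2 (One level of crossover).** *Let $L,\lambda\ge1$ be integers, and let $A$ have resolution $K$ and measure at least $e^{-L}$. If $m\ge c_0L$ and $n=400c_0LK^\lambda$, then*
$$\mathbb P\big(\mathrm{Cross}(m,n)\cap A=\emptyset\big)\le0.02+\binom{L}{\lambda+1}m^{-\lambda}.$$

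*Proof.* Replace each value by its cell. We may then assume that the space is finite and that each value has probability at least $1/K$.

**Step 1: restriction to a global set.** Choose a set of coordinates $J$ and an assignment $a$ that maximize $e^{-|J|}P_0(A\mid x_J=a)$. Let $B=\{y:(a,y)\in A\}$, a set on the remaining coordinates, and let $\alpha$ be its measure. Comparison with $J=\emptyset$ gives $e^{-|J|}\alpha\ge e^{-L}$. Hence $|J|\le L$ and $\alpha\ge e^{-L}$. Comparison with the extensions of $(J,a)$ shows that $B$ is global.

**Step 2: matching the fixed coordinates.** Reveal the blocks of the coordinates in $J$, and the values of all parents on $J$. By a union bound, some block contains more than $\lambda$ elements of $J$ with probability at most $\binom L{\lambda+1}m^{-\lambda}$. Suppose that no block does.

Say that a parent *matches* a block if it agrees with $a$ on the elements of $J$ in that block. Put $v=200c_0L$. The number of parents that match a given block is binomial with mean at least $nK^{-\lambda}=2v$. By the Chernoff bound, it is below $v$ with probability at most $e^{-v/4}$.

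At most $L$ blocks meet $J$, and all parents match the other blocks. So, except with probability $Le^{-v/4}\le0.01$, every block $b$ has at least $v$ matching parents. Let $I_b$ be the first $v$ of them.

**Step 3: second moment.** Condition on the revealed information, and assume that Step 2 succeeded. The blocks and parent values of the coordinates outside $J$ keep their original independent laws.

Every choice $p\in I_1\times\dots\times I_m$ gives an offspring that equals $a$ on $J$. Let $Z$ be the fraction of choices whose offspring lies in $A$. For a fixed choice, the coordinates outside $J$ follow the product measure. Thus $\mathbb EZ=\alpha$.

Now take two independent uniform choices $p,p'$. The number $Y$ of blocks on which they agree has law $\mathrm{Bin}(m,1/v)$. Given $p$ and $p'$, each coordinate outside $J$ falls in one of these blocks independently with probability $Y/m$. If it does, the two offspring share one random value there. Otherwise they have two independent values. By Lemma 1,
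$$\mathbb EZ^2=\mathbb E\,\mathrm{Stab}_{Y/m}(B)\le\alpha^2\,\mathbb Ee^{c_0LY/m}\le\alpha^2\exp\Big(\frac mv\big(e^{c_0L/m}-1\big)\Big).$$
Since $c_0L/m\le1$, the last exponent is at most $2c_0L/v=0.01$. Hence
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge0.99 .$$
Adding the three failure probabilities proves the lemma. ∎

**Proof of Theorem 1.** We use the parameters in (1).

**Step 1: an outer family with many parents.** Apply Lemma 2 with $\lambda=H$. Since $m=c_0L\ge eL$,
$$\binom L{H+1}m^{-H}\le Le^{-H}\le0.01 .$$
So $\mathrm{Cross}(m,n)$ meets $A$ with probability at least $0.97$. Given the partition into blocks, this family is $U_1\times\dots\times U_m$, where $U_b$ consists of $n$ independent draws from the marginal of $P_0$ on block $b$. The sets $U_b$ are independent because $P_0$ is a product measure.

**Step 2: the inner families.** Fix a block $b$, and a set on its coordinates with resolution $K$ and measure at least $1/(100mn)\ge e^{-L'}$. Apply Lemma 2 with $L'$ in place of $L$, and with $\lambda=1$. One copy of $\mathrm{Cross}(m',n')$ misses the set with probability at most $0.02+\binom{L'}2/m'\le0.03$. Therefore $V_b$ misses it with probability at most $e^{-H}\le1/(100m)$.

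**Step 3: replacing one block at a time.** Condition on the partition, and draw all the $U_b$ and $V_b$ independently. For $0\le b\le m$, define
$$\mathcal S_b=V_1\times\dots\times V_b\times U_{b+1}\times\dots\times U_m .$$
To compare $\mathcal S_{b-1}$ with $\mathcal S_b$, condition on their $m-1$ common factors. Let $A_b$ be the set of assignments to block $b$ that these factors can complete to a point of $A$. It is a union of sections of $A$, so it has resolution $K$, with the same cells.

The family $\mathcal S_{b-1}$ meets $A$ exactly when $U_b$ meets $A_b$. Likewise, $\mathcal S_b$ meets $A$ exactly when $V_b$ meets $A_b$. There are two cases.

- If $A_b$ has measure below $1/(100mn)$, then $U_b$ meets it with probability at most $1/(100m)$.
- Otherwise, $V_b$ meets it with probability at least $1-1/(100m)$, by Step 2.

In either case, the replacement lowers the hitting probability by at most $1/(100m)$. Summing over blocks and averaging over the partition, $\mathcal S=\mathcal S_m$ meets $A$ with probability at least $0.96$. This proves part 1.

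**Step 4: linear representation.** For a coordinate $i$, let $Q_i$ be the set of quadruples whose sub-block contains $i$. For $q\in Q_i$, let $z_i(q)$ be the value at $i$ of the parent named by $q$. For each $x\in\mathcal S$, exactly one $q\in Q_i$ has $\phi_q(x)=1$, and for that $q$ we have $x_i=z_i(q)$. Hence, for any function $f$ and any coordinates $i_1,\dots,i_k$, not necessarily distinct,
$$f(x_{i_1},\dots,x_{i_k})=\sum_{q_1\in Q_{i_1},\dots,q_k\in Q_{i_k}}f\big(z_{i_1}(q_1),\dots,z_{i_k}(q_k)\big)\,\phi_{q_1}(x)\cdots\phi_{q_k}(x).$$
Summing such terms proves part 2.

**Step 5: sizes.** We have $H=O(\log L)$ and $L'=O(\log L\,\log K)$. Part 3 follows from $D=mHm'n'=O(KLHL'^3)$ and $\log|\mathcal S|\le m(\log H+m'\log n')$. ∎

### A.2 Regret upper bound

**Claim 2** (Lattimore, Szepesvári and Weisz [22, Proposition 5.1 and Algorithm 1]). *Let the arms of a finite set $\mathcal U$ have distinct known features in $\mathbb R^N$ and rewards in $[0,1]$. Suppose that the means are uniformly within $\varepsilon$ of a linear function of the features. Then phased elimination, which does not use $\varepsilon$, has expected regret*
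$$O\Big(\sqrt{NT\log(T|\mathcal U|)}+\varepsilon T\sqrt N\log T\Big)$$
*against the best arm of $\mathcal U$. It runs $O(\log T)$ phases, each serving at most $4N\log\log N+16$ distinct arms.*

**Proof of Theorem 2.** Any set $A$ in the definition of $\mu_{\rho,K}$ has measure at least $K^{-(\ell+1)}\ge e^{-L}$. By Theorem 1, $\mathcal U$ misses it with probability at most $10^{-M}\le1/T$. Letting $\inf_A\mu$ increase to $\mu_{\rho,K}$ gives
$$\mathbb P\Big(\max_{\mathcal U}\mu<\mu_{\rho,K}\Big)\le\frac1T. \tag{2}$$
This event contributes at most $1$ to the expected regret. Outside it, every $x_t\in\mathcal U$ satisfies
$$(\mu_{\rho,K}-\mu(x_t))_+\le\max_{\mathcal U}\mu-\mu(x_t).$$

The features are distinct, since $\Phi(x)$ determines $x$. By Theorem 1, $\mu$ is within $\varepsilon$ of a linear function of $\Phi$ on $\mathcal U$. Moreover,
$$N=MD^k=\tilde O\big((K\ell)^k\big),\qquad\log(T|\mathcal U|)=\tilde O(\ell).$$
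Applying Claim 2 conditionally on $\mathcal U$ proves both assertions. ∎

### A.3 Regret lower bound

For Bernoulli laws we use $\mathrm{kl}(p,q)\le6(p-q)^2$, valid for $q\in[1/4,3/4]$.

Fix an integer $j\ge1$ and let $I\sim\mathrm{Bin}(2j,1/2)-j$. Let $\pi_0$ and $\pi_1$ be the laws of $I^2$ given that $I$ is even and odd, respectively. Every polynomial $f$ of degree below $2j$ satisfies $\mathbb E[(-1)^If(I)]=0$. Hence $\pi_0$ and $\pi_1$ have the same moments of order below $j$. Both are supported on $\{0,\dots,j^2\}$, and
$$\pi_1(0)=0,\qquad\xi:=\pi_0(0)=2\binom{2j}{j}4^{-j}\ge j^{-1/2}.$$

**Lemma 3.** *Let $Q\ge120j^2$, $\gamma=1/(40j)$ and $0<\delta\le1/8$. Let $\theta\in\{0,1\}^Q$ indicate a uniformly random subset of random size $W$. A procedure makes at most $\gamma^3Q/(16\delta^2)$ adaptive queries, where querying $a$ returns an independent $\mathrm{Ber}(\frac12+2\delta\theta_a)$. Its transcripts under $W\sim\pi_0$ and $W\sim\pi_1$ are within total variation $2^{1-j}$.*

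*Proof.* Let $n_0=\lfloor\gamma^2/(16\delta^2)\rfloor$. By Pinsker's inequality, the two possible laws of the first $n_0$ answers for an entry are within total variation $\sqrt{12n_0\delta^2}\le\gamma$. They therefore share a mixture component of weight $1-\gamma$.

We can thus generate these answers by reading $\theta_a$ only with probability $\gamma$, independently for each $a$. Later answers are generated by reading $\theta_a$, and the query budget allows this for at most $\gamma Q$ entries. So the simulation reads at most $q=\lfloor3\gamma Q\rfloor$ entries, except on an event that is independent of $\theta$ and has probability at most $e^{-\gamma Q/3}\le2^{-j}$.

By exchangeability, $q$ distinct entries read adaptively have the law of $(\theta_1,\dots,\theta_q)$. Their sum $X$ is a sufficient statistic, and
$$\mathbb E\binom Xp=\frac{\binom qp}{\binom Qp}\,\mathbb E\binom Wp .$$
These quantities agree under the two priors when $p<j$. When $p\ge j$, they lie between $0$ and $(3\gamma)^p\binom{j^2}p\le(3e\gamma j)^p$. Inclusion–exclusion gives
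$$\mathbb P(X=x)=\sum_{p\ge x}(-1)^{p-x}\binom px\,\mathbb E\binom Xp .$$
The $\ell_1$ distance between the two laws of $X$ is therefore at most $\sum_{p\ge j}(6e\gamma j)^p\le2^{1-j}$. Their total variation distance is at most $2^{-j}$, and adding the exceptional event completes the proof. ∎

**Proof of Theorem 3.** Our instances depend only on the first $\ell$ coordinates. Since $K^{-\ell}\ge\rho$, they satisfy $\mu_\rho=\max\mu$.

**Step 1: a basic bound.** Form $s=\lfloor\ell/k\rfloor$ disjoint $k$-tuples of coordinates, and view them as variables $y_i\in[Q]$ with $Q=K^k$. Draw $a\in[Q]^s$ uniformly and let
$$\mu=\tfrac12+\delta\sum_{i=1}^s\mathbf 1\{y_i=a_i\},\qquad\delta=\tfrac17\sqrt{Q/T}.$$
The assumption on $T$ ensures that $s\delta\le1/4$.

Compare this instance with the one whose $i$-th term is deleted. Apply Pinsker's inequality and average over $a_i$. The expected number of rounds with $y_i=a_i$ is then at most $T/Q+T\delta\sqrt{3T/Q}\le3T/4$. So the average regret is at least
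$$s\delta T/4=\lfloor\ell/k\rfloor\sqrt{K^kT}/28 .$$
This proves the theorem when $k=1$, and also when $\ell\le C'_k\log^4(K\ell)$ for any fixed $C'_k$. From now on, assume $k\ge2$ and $\ell>C_k'\log^4(K\ell)$, with $C'_k$ large.

**Step 2: the instances.** Reset the parameters to
$$j=\lceil\log_2\ell\rceil+6,\qquad w=\Big\lceil\frac{120j^2}{K-1}\Big\rceil,\qquad s=\Big\lfloor\frac\ell{2w}\Big\rfloor,\qquad u=\Big\lfloor\frac{\ell}{2k}\Big\rfloor,$$
$$Q=w(K-1),\qquad G=(u(K-1))^{k-1},\qquad\delta=\sqrt{\frac{\gamma^3QG}{128T}},$$
with $\gamma$ and $\xi$ as above. Note that $w\le120j^2$. Our assumptions on $\ell$ and $T$ give
$$s\ge\frac{\ell}{4w},\qquad G\ge16,\qquad Ge^{-\xi s/8}\le\frac1{32},\qquad QG\le(K\ell)^k,\qquad\delta\ell^k\le\frac1{16\ell^2}. \tag{3}$$

Among the first $\ell$ coordinates, take $k-1$ disjoint *registers* of size $u$, and $s$ further registers of size $w$. A *symbol* of a register is one of its coordinates together with a nonzero value. It is *on* in $x$ if that coordinate takes that value. Let $\nu_R(x)$ count the symbols that are on in register $R$, and call $x$ *valid* if $\nu_R(x)=1$ for all $R$.

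A valid configuration encodes a *group* $g\in[G]$ in its first $k-1$ registers, and entries $a_1,\dots,a_s\in[Q]$ in the others. Let $\chi_{g,i,a}(x)$ indicate that the $k-1$ symbols of $g$ are on, and that symbol $a$ of the $i$-th remaining register is on. For $\theta\in\{0,1\}^{G\times s\times Q}$, define
$$\mu_\theta(x)=\frac12-\frac1{8\ell^2}\sum_R(\nu_R(x)-1)^2+\delta\sum_{g,i,a}\theta_{g,i,a}\,\chi_{g,i,a}(x).$$
The penalty has order two and is at most $1/8$. The last sum has order $k$ and is at most $\ell^k$. By (3), $\mu_\theta$ takes values in $[1/4,3/4]$. Valid configurations have mean $\frac12+\delta\sum_i\theta_{g,i,a_i}$, and invalid ones have mean at most $\frac12-\frac1{16\ell^2}$.

**Step 3: hiding the best group.** First consider a modified environment, in which the last term of $\mu_\theta$ is deleted at invalid configurations. Pulling those configurations then reveals nothing about $\theta$.

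Under the prior $\Pi_0$, the vectors $\theta_{g,i,\cdot}$ are independent and distributed as in Lemma 3, with $W\sim\pi_0$. Some group $g$ receives at most $T/G$ valid pulls in expectation. Let $E$ be the event that it receives at most $8T/G$ valid pulls. By Markov's inequality, $E$ has probability at least $7/8$.

Define $\Pi_g$ by changing the $s$ vectors of group $g$ from $\pi_0$ to $\pi_1$. We make the changes one at a time. At each change, condition on all the other vectors. A valid pull of group $g$ then has mean $c+\delta\theta_{g,i,a}$, where $c\in[1/2,3/4]$ is known. It can be simulated by one query of Lemma 3: return the answer with probability $1/2$, and return an independent $\mathrm{Ber}(2c-1/2)$ otherwise.

Deciding whether $E$ holds takes at most $8T/G=\gamma^3Q/(16\delta^2)$ such queries. By Lemma 3, the $s$ changes alter the probability of $E$ by at most $s2^{1-j}\le1/32$ in total.

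Let $F$ be the event that every group other than $g$ has at least $\xi s/2$ zero vectors. By the Chernoff bound and (3), $F$ fails with probability at most $1/32$. Thus $E\cap F$ has probability at least $13/16$ under $\Pi_g$ in the modified environment.

Under $\Pi_g$, no vector of group $g$ is zero, so $\max\mu_\theta=\frac12+\delta s$. On $F$, every configuration that is invalid or belongs to another group has gap at least
$$\Delta:=\delta\xi s/2 .$$

**Step 4: returning to the true environment.** If the policy has expected regret above $\Delta T$ on some $\mu_\theta$, we keep that instance. Otherwise, on each $\mu_\theta$ it makes at most $16\ell^2\Delta T$ invalid pulls in expectation. The KL divergence from the true transcript to the modified one is then at most
$$6(\delta\ell^k)^2\cdot16\ell^2\Delta T\le96\,\ell^{2k+3}\delta^3T\le96\,\ell^{2k+3}(K\ell)^{3k/2}\,T^{-1/2}.$$
For $T\ge C_k(K\ell)^{C_k}$, Pinsker's inequality bounds the total variation distance by $1/16$. So $E\cap F$ has probability at least $3/4$ under $\Pi_g$ in the true environment. On this event, at least $T-8T/G\ge T/2$ rounds cost at least $\Delta$ each.

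In either case, some instance has expected regret at least $3\Delta T/8$. Finally, we have $s\sqrt Q=\Omega(\ell\sqrt K/j)$, $G=\Omega_k((K\ell)^{k-1})$ and $\xi\gamma^{3/2}=\Omega(j^{-2})$. Hence
$$\Delta T=\Omega\big(\xi\gamma^{3/2}s\sqrt{QGT}\big)=\Omega_k\Big(j^{-3}\sqrt{K^k\ell^{k+1}T}\Big),$$
and $j=O(\log\ell)$. ∎

## B Complexity Analysis

**Crossover oracle.** One copy of $\mathrm{Cross}^2(K,L)$ is stored as $d(H+1)$ block labels and $dHn'$ parent values. Its size and sampling time are therefore $\tilde O(dK)$. Turning a description into a configuration takes $O(d)$ lookups.

**Policy.** A direct implementation of phased elimination enumerates $\mathcal U$. Its running time is linear in $d$, and polynomial in $T$, $D^k$ and the number of descriptions. That number is at most
$$M\exp\big(O(L\log^3L\,\log^3K)\big),$$
which is quasi-polynomial in $1/\rho$. The enumeration uses no live requests, and only $\tilde O((K\ell)^k)$ of the enumerated configurations are ever served.
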